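# Testing Symmetric Properties of Distributions with Small Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how a tester's advantage over guessing decays when it has too few samples. Our results cover every symmetric, weakly continuous property of a fixed number of distributions, with constants depending on the continuity radius and with the thresholds shifted by the continuity slack. Suppose the input must be known down to frequency $1/k$ to determine the answer. Then the best advantage with $m$ samples is $\exp(-\Theta(k/m))$ for $C\sqrt k\le m\le ck/\log k$, and no tester beats guessing for $m\le c\sqrt k$. This is a sharp form of P. Valiant's Low-Frequency Blindness Theorem.

In particular, for constants $0<\alpha<\beta<2$, distinguishing statistical distance $<\alpha$ from $>\beta$ on $[n]$ with advantage $\gamma\le1/n$ takes $\Theta(\sqrt n+n/\log(1/\gamma))$ samples. For additive entropy approximation with arbitrarily small advantage, we raise the $\tilde\Omega(n^{1/4})$ bound of Bouland, Chen, Holden, Thaler and Vasudevan to $\tilde\Omega(\sqrt n)$, which is tight up to logarithmic factors. We also show that perfect indistinguishability based on a single pair of distributions can be limited to $\Theta(k^{1/3})$ samples.

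## 1 Introduction

Testing continuous symmetric properties with constant confidence is by now well understood. P. Valiant [16] showed that the sample complexity is governed by the frequency down to which the input must be known. His Canonical Tester estimates the frequencies above $1/k$ and ignores the rest. His Low-Frequency Blindness Theorem says that, for a fixed continuity radius, no tester can make use of the rest with $k/2^{O(\sqrt{\log n})}$ samples. Raskhodnikova et al. [10] proved a related bound for support size. The tight rate $n/\log n$ for entropy and statistical distance came later [14, 15, 17, 8].

These lower bounds leave open whether the low frequencies give the tester a slight edge. We study the following question:

> *With fewer samples than a reliable test needs, how much better than a coin toss can a tester do on every input?*

**Small Advantage.** A tester has advantage $\gamma$ if it is correct with probability at least $\frac12+\gamma$ on every input satisfying the promise. Hardness at constant advantage need not persist at small advantage. Uniformity testing needs $\Theta(\sqrt n)$ samples, yet two samples beat guessing, because the uniform distribution uniquely minimizes the collision probability.

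**Earlier Bounds.** Bouland, Chen, Holden, Thaler and Vasudevan [3, Section 7.3] considered this question in their work on statistical zero knowledge. They showed that approximating entropy to within an additive constant needs $\tilde\Omega(n^{1/4})$ samples, however small the advantage. This is the best bound of its kind that we know of.

Bun, Kothari and Thaler [4] proved $\tilde\Omega(\sqrt n)$ quantum query lower bounds for entropy and for distance from uniform, at bounded error. Bun and Thaler [5] proved an unbounded-error bound of $\tilde\Omega(\sqrt n)$ for surjectivity. That property is discontinuous, since one missing value changes the answer.

### 1.1 Our Results

We first state three consequences of our general theorems. The implied constants depend on the thresholds, and $\tilde\Theta$ hides powers of $\log n$.

**Theorem 1.** *Fix $0<\alpha<\beta<2$. For every $0<\gamma\le1/n$, distinguishing pairs of distributions on $[n]$ at $L_1$ distance $<\alpha$ from pairs at distance $>\beta$, with advantage $\gamma$, has sample complexity*
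$$\Theta\left(\sqrt n+\frac{n}{\log(1/\gamma)}\right).$$
*Beating guessing at all has sample complexity $\Theta(\sqrt n)$. The same holds for the distance of one distribution from uniform.*

**Theorem 2.** *Fix $0<s<t$. For every $0<\gamma\le1/n$, distinguishing entropy $<\log n-t$ from entropy $>\log n-s$, with advantage $\gamma$, has sample complexity $\tilde\Theta(\sqrt n+n/\log(1/\gamma))$. Beating guessing has sample complexity $\tilde\Theta(\sqrt n)$.*

*For fixed $0<\alpha<\beta<1$, beating guessing between entropy $<\alpha\log n$ and entropy $>\beta\log n$ has sample complexity $n^{\alpha/(2\beta)+o(1)}$.*

**Theorem 3.** *Suppose the distributions in Theorem 1 are the output distributions of functions $[N]\to[n]$, where $N/n$ exceeds a sufficiently large constant. Then the threshold degree and the unbounded-error query complexity, classical or quantum, are $\Theta(\sqrt n)$.*

**The General Statement.** Call two inputs *$k$-twins* if they agree wherever either has frequency at least $1/k$. Let a property be symmetric and weakly continuous, and let $\gamma\le k^{-1/2}$. If some $k$-twins lie on opposite sides of the thresholds, then advantage $\gamma$ requires on the order of
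$$\sqrt k+k/\log(1/\gamma)$$
samples. Otherwise this many suffice. As in [16], the thresholds move by the continuity slack in each direction. Corollary 1 gives the precise statement, and its constants do not depend on $n$.

### 1.2 Our Techniques

**Keeping the Promise.** Valiant's Matching Moments Theorem perturbs two fixed inputs so that about $\sqrt{\log n}$ of their moments nearly agree. We give an example in which exact agreement can be extended to $\Theta(k^{1/3})$ moments and no further. To reach $\sqrt k$ we therefore use random inputs.

The random inputs of [17, 8] satisfy the promise only with high probability. This gives no bound on advantages below the failure probability. We instead start with Poisson processes whose intensities have matching moments. We then replace their unbounded ingredients by bounded ones with the same low-degree moments, so that the promise always holds.

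Our matching step interpolates at near-squares, as in Špalek's dual polynomial for OR [13]. The idea of cancelling a tail by a small correction near the origin is due to Razborov and Sherstov [11]. It was developed in [4, 5] and, through "local smoothness", by Sherstov and Wu [12]. To avoid logarithmic losses, we add a reservoir of elements at each frequency scale and make the correction on a lattice whose spacing is that scale.

**Signed Coins.** For the upper bound we describe an ideal tester that tosses coins whose biases encode the frequencies above $1/k$. We replace each coin by a variable with nearly the same mean whose values may lie outside $[0,1]$. The advantage falls by the product of the sizes of these variables. Reading samples in batches controls this product, as in the tradeoffs between degree and weight for OR (see [2]).

**Roadmap.** Section 2 gives definitions and Section 3 gives the tester. Sections 4–7 develop the lower bound, and Section 7 ends with the applications. The proofs of the lemmas and of Theorem 5 are in the appendix.

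## 2 Definitions

Logarithms are natural and $|\cdot|$ is the $L_1$ norm. We fix $d\ge1$. An *input* is a tuple $p=(p_1,\dots,p_d)$ of distributions on $[n]$. We write $p(i)=(p_1(i),\dots,p_d(i))$, call $|p(i)|$ the *weight* of $i$, and put $|p-q|=\sum_i|p(i)-q(i)|$.

**Definition 1** ([16]). A real function $\pi$ of inputs is *symmetric* if it is invariant under relabeling $[n]$. It is *$(\epsilon,\delta)$-weakly-continuous* if $|p-q|\le\delta$ implies $|\pi(p)-\pi(q)|\le\epsilon$.

**Definition 2.** For $k\ge1$ and inputs $p,q$, the *light set* is
$$J=\{i:|p(i)|<1/k\text{ and }|q(i)|<1/k\}.$$
The inputs are *$k$-twins* if $p(i)=q(i)$ for every $i\notin J$.

**Definition 3.** An *$m$-sample tester* receives $m$ independent samples from each $p_j$. It has *advantage $\gamma$* if it is correct with probability at least $\frac12+\gamma$ on every input satisfying the promise. It *beats guessing* if it is correct with probability greater than $\frac12$ on every such input.

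In the query model, $p_j$ is the distribution of $f_j(x)$ for uniform $x\in[N]$. The *unbounded-error query complexity* is the number of queries needed to beat guessing. The *threshold degree* is the least degree of a polynomial in the indicators $[f_j(x)=i]$ that is positive on yes-instances and negative on no-instances.

Throughout, $0<\delta\le1$. Except in the applications, $O(\cdot)$ hides constants depending only on $d$. The letters $c,C$ denote positive constants depending only on $d$ and $\delta$, which may change between statements. In every proof, $C$ and $1/c$ are at most $(2/\delta)^{O(1)}$.

## 3 The Signed Canonical Tester

We begin with statistics that describe the frequencies above $1/k$. Let $\eta$ be a sufficiently small multiple of $\delta$, depending only on $d$. Put $\tau=1/(2k)$ and $x_s=2^s\tau$, for $s$ from $0$ up to the first index with $x_s\ge d$.

Let $\rho_s$ be the piecewise linear hat function supported on $[x_s/2,2x_s]$ with $\rho_s(x_s)=1$. A *bump of scale $s$* is a nonzero function on $\mathbb R_{\ge0}^d$ obtained by multiplying $\rho_s(|v|)$ by a tensor-product hat function of the grid $\eta x_s\mathbb Z^d$. The bumps have the following properties:

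- There are $O(\eta^{-d})$ of each scale.
- A bump of scale $s$ is $O(1/(\eta x_s))$-Lipschitz, and its support has diameter $O(\eta x_s)$.
- Their sum is at most $1$ everywhere, and equals $1$ when $\tau\le|v|\le d$.

For a bump $\phi$ define
$$w_\phi(p)=\frac1d\sum_i|p(i)|\,\phi(p(i)),$$
and let $w(p)$ be the vector of these numbers.

**Lemma 1.** *If $|w(p)-w(q)|\le\eta$, then $p$ and some relabeling of $q$ can each be changed by at most $\delta$ so that they become $k$-twins.*

**Lemma 2** (Signed Coins). *Let $r\le k$ be a positive integer, let $\phi$ have scale $s$, and let $0<\nu<1$. From $O((\eta\nu)^{-2}2^{-s/2}\sqrt{kr})$ samples one can compute a variable $Z$ with $\mathbb EZ\in[0,1]$ and $|\mathbb EZ-w_\phi(p)|\le\nu$, which always satisfies*
$$|Z|+|1-Z|\le\exp\left(O\big((\eta\nu)^{-1}2^{-s/2}\sqrt{k/r}\big)\right).$$

Put $\nu_s=c_0\eta^{d+1}/(s+1)^2$, where $c_0$ is small and depends only on $d$.

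**Definition 4** (Signed Canonical Tester). Given $\pi,b,\epsilon,\delta,k,r$, proceed as follows.

1. Assign $\lceil\nu_s^{-2}\rceil$ Boolean variables to each bump $\phi$ of scale $s$, and let $\hat w_\phi$ be their average.
2. Define a function $F$ of all these variables. It is $1$ if some input $q$ satisfies $\pi(q)>b+\epsilon$ and $|w(q)-\hat w|\le\eta/2$, and it is $-1$ otherwise.
3. For each variable, draw an independent signed coin for its bump with accuracy $\nu_s$. Let $V$ be the multilinear extension of $F$ evaluated at these coins.
4. Let $B$ be the product over all coins of the bounds in Lemma 2. Answer "high" with probability $\frac12+\frac V{2B}$, and otherwise answer "low".

**Theorem 4** (Signed Canonical Testing). *Let $\pi$ be symmetric and $(\epsilon,\delta)$-weakly-continuous. Suppose there are no $k$-twins $p^-,p^+$ with $\pi(p^-)<a$ and $\pi(p^+)>b$. Then for $C\sqrt k\le m\le k$, an $m$-sample tester distinguishes $\pi<a-\epsilon$ from $\pi>b+\epsilon$ with advantage $\exp(-Ck/m)$.*

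*Proof.* The formula for the multilinear extension gives $|V|\le\prod(|Z|+|1-Z|)\le B$, so the tester is well defined. By independence, $\mathbb EV$ is the expectation of $F$ on independent bits with means $\mathbb EZ$. For those bits,
$$\mathbb E|\hat w-w(p)|\le\sum_sO(\eta^{-d})\cdot2\nu_s\le\eta/20.$$
Hence $|\hat w-w(p)|\le\eta/2$ with probability at least $0.9$.

Suppose this event occurs. If $\pi(p)>b+\epsilon$, then $F=1$. If $\pi(p)<a-\epsilon$, then $F=-1$, since otherwise Lemma 1 and continuity would give the excluded twins. So the advantage is at least $0.4/B$.

Since $\sum_s(s+1)^82^{-s/2}$ converges, the tester uses at most $C_1\sqrt{kr}$ samples and has $B\le\exp(C_1\sqrt{k/r})$, for some $1\le C_1\le(2/\delta)^{O(1)}$. Take $r=\lfloor m^2/(C_1^2k)\rfloor$. □

**Discussion.** The parameter $r$ is the batch size. Batches of size one give $O(\sqrt k)$ samples, the point below which we will show that no tester has any advantage. As with the tester in [16], we make no claim about running time.

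## 4 Step 0: One Pair Is Not Enough

The lower bounds of [16] compare the fingerprints, or collision statistics, of two fixed inputs. For one distribution $q$, the law of the fingerprint of $m$ samples determines, and is determined by, the power sums $\sum_iq(i)^s$ for $s\le m$. The next theorem shows how far exact matching of one pair can go.

**Theorem 5.** *Let $k$ be a positive integer and $n\ge2\cdot10^4k$. Let $p^+$ and $p^-$ be uniform on $2k$ and $10^4k$ elements of $[n]$, respectively. Consider distributions $q^\pm$ with $|q^\pm-p^\pm|\le0.1$. The largest $m$ for which their first $m$ power sums can agree is $\Theta(k^{1/3})$.*

These $p^\pm$ are $k$-twins, so a general bound of order $\sqrt k$ needs random inputs.

We will use the following standard observation. Suppose one random input is always a yes-instance and another is always a no-instance. If a tester has advantage $\gamma$, then the two laws of the samples have total variation distance at least $2\gamma$. If the laws coincide, no tester beats guessing. Both statements follow by averaging the acceptance probability.

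## 5 Step 1: The Truncation Lemmas

Say that one random vector *$D$-matches* another if every polynomial of total degree at most $D$ has the same expectation under both. A Poisson process can break the promise by having the wrong number of points, or by having points that are too large. We give one lemma for each problem.

**Lemma 3** (Truncating Counts). *There is an absolute constant $A_0$ with the following property. If $0<\eta\le\frac12$, $D\ge1$ and $\lambda\ge A_0\eta^{-3}D$, then some integer random variable supported on $[(1-\eta)\lambda,(1+\eta)\lambda]$ $D$-matches $\mathrm{Poi}(\lambda)$.*

For a positive integer $\theta$, define a distribution on the nonnegative integers by
$$g_\theta(t)=\frac{1-1/e}{\theta}\,e^{-\lfloor t/\theta\rfloor}.$$

**Lemma 4** (Truncating Sizes). *Let $t_1,\dots,t_D$ be independent, with a common law lying pointwise between $g_\theta/3$ and $3g_\theta$. Then $(t_1,\dots,t_D)$ is $D$-matched by a random vector of nonnegative integers whose sum never exceeds $31D\theta$.*

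Truncating each coordinate separately would require a range of order $D\theta$ for each of them. Lemma 4 bounds the sum of all $D$ coordinates by this amount. That saving of a factor $D$ is what allows us to reach $\sqrt k$.

## 6 Step 2: The Exact Matching Moments Theorem

We first cancel the higher moments of one light element, using little weight and an exponentially decaying tail.

**Lemma 5** (Cancellation). *Let $R\ge2$ and $L\ge1$ be integers, and let $0<y\le1$. There is a finitely supported signed measure $\mu_y$ on the positive integers such that*
$$\sum_t\mu_y(t)\,t=0,\qquad\sum_t\mu_y(t)\,t^s=y^s\quad(2\le s\le L).$$
*It can be chosen to satisfy either one of the following:*

*(a) $|\mu_y(t)|=O\big(yR^{-1/2}t^{-5/2}e^{-t/(6RL)}\big)$ for all $t$.*

*(b) $\sum_tt|\mu_y(t)|=O(y/R)$, and the support lies in a set of $L+1$ points of $[1,3RL^2]$ that does not depend on $y$.*

For $v\in\mathbb R^d$ and a multi-index $\kappa$, write $v^\kappa=\prod_jv_j^{\kappa_j}$.

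**Theorem 6** (Exact Matching Moments). *Let $p^\pm$ be $k$-twins with light set $J$. Let $D,L,N$ be positive integers with $DL\le ck$ and $N\ge Cn$. There are random arrays $X^\pm:[n]\to(\frac1N\mathbb Z_{\ge0})^d$, and numbers $M^\pm_\kappa\ge0$ for $\kappa\ne0$, with the following properties.*

1. *With probability one, $X^\pm$ is within $\delta/2$ of a relabeling of $p^\pm$, and each total $S_j^\pm=\sum_iX_j^\pm(i)$ lies in $[\frac12,1]$.*
2. *Outside $J$ the two arrays are deterministic and equal. Their laws are invariant under permutations of $J$.*
3. *For nonzero multi-indices with $|\kappa_1|+\dots+|\kappa_r|\le D$,*
$$\mathbb E\sum_{\substack{i_1,\dots,i_r\in J\\ \text{distinct}}}\ \prod_{l=1}^rX^\pm(i_l)^{\kappa_l}=\prod_{l=1}^rM^\pm_{\kappa_l}.$$
4. *We have $M^+_\kappa=M^-_\kappa$ for $|\kappa|\le L$, and $M^\pm_\kappa\le|\kappa|!\,(20D)^{1-|\kappa|}$ for $|\kappa|\ge2$.*

*Proof.* Let $\zeta$ be a sufficiently small multiple of $\delta$, depending only on $d$. In this proof put
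$$\eta=\zeta^3,\qquad A=A_0\eta^{-3},\qquad G=\lceil d/\eta\rceil,$$
and require $N\ge2Gn/\eta^2$. Outside $J$, let $X^\pm$ be $(1-\zeta)p^\pm$ rounded down to multiples of $1/N$.

The twins have the same vector sum over $J$. If their weight on $J$ is at most $\zeta$, set $X^\pm=0$ on $J$ and $M_\kappa^\pm=0$, and we are done. Otherwise $|J|>\zeta k$. We carry out the following construction for each sign.

**Rounding.** Let $\Omega=\{u\in\mathbb Z_{\ge0}^d:|u|=G\}$. Discard the entries on $J$ of weight less than $\eta/n$. For each remaining entry $v$, replace its direction $v/|v|$ by a vector $u/G$ within $\eta$ of it, where $u\in\Omega$. Round its weight down to the form $(1-\eta)^i/k$, and then down to a multiple of $G/N$.

The result lies in $\frac1N\mathbb Z^d$ and is within $O(\eta|v|)$ of $v$. We call it the *type* of the entry. The weights of the distinct types sum to at most $|\Omega|/(\eta k)$. Discard every type that occurs fewer than $2AD$ times. For small $c$, all these changes have total size $O(\eta)$.

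Let $h$ be the least multiple of $G/N$ that is at least $1/k$. Since $n>\zeta k$, we have $h\le2/k$. Put $\omega_u=hu/G\in\frac1N\mathbb Z^d$. Every type has the form $y\omega_u$ with $0<y\le1$.

**Fixed sources.** A *source* consists of a rate $\lambda$ and a distribution on points of $\mathbb R_{\ge0}^d$. For each remaining type $v$, occurring $n_v$ times, create a source of rate $(1-\zeta)n_v$ concentrated at $v$.

Let $\sigma^\pm=\sum_v(1-\zeta)n_vv$ for the two signs. Then $|\sigma^+-\sigma^-|=O(\eta)$. For each $j\le d$, add a source concentrated at $h$ times the $j$th unit vector, with rate
$$AD+\max(\sigma_j^\mp-\sigma_j^\pm,0)/h=O(\eta k).$$
This point is one of the $\omega_u$. We call all the sources created so far *fixed*. Their first moments, weighted by rate, now have the same sum for both signs.

**Reservoirs.** For $u\in\Omega$, put $\xi_u=-\sum\lambda\mu_y$. The sum is over the fixed sources at points $y\omega_u$, and $\mu_y$ comes from Lemma 5(a), with $R$ chosen below. We have $\sum\lambda y=O(k)$.

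Let $T$ be the least power of two that is at least $6RL$. For $\theta=1,2,4,\dots,T$, let $\xi_{u,\theta}$ be the restriction of $\xi_u$ to $[\theta,2\theta)$, or to $[T,\infty)$ when $\theta=T$. Lemma 5(a) gives
$$|\xi_{u,\theta}|\le A_1kR^{-1/2}\theta^{-3/2}g_\theta$$
for some $A_1=O(1)$. Put
$$\lambda_\theta=2A_1kR^{-1/2}\theta^{-3/2}+2AD.$$

The measure $\lambda_\theta g_\theta+\xi_{u,\theta}$ lies between $\frac12\lambda_\theta g_\theta$ and $\frac32\lambda_\theta g_\theta$. Create a *reservoir* source whose rate is the total mass of this measure. Its point is $t\omega_u$, where $t$ is drawn from the normalized measure. The rate is at least $AD$, and the law of $t$ lies between $g_\theta/3$ and $3g_\theta$.

By choosing first $R=(2/\delta)^{O(1)}$ large and then $c$ small, we obtain
$$|\Omega|\sum_\theta\lambda_\theta\theta=O\big(|\Omega|(kR^{-1/2}+ADRL)\big)\le\eta k.\tag{1}$$

**Drawing the array.** Independently for each source, draw a count from Lemma 3, with $\lambda$ equal to its rate. A fixed source produces that many copies of its point. A reservoir concatenates independent blocks of $D$ values from Lemma 4, and uses as many initial values as its count specifies.

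A reservoir of scale $\theta$ always produces $O(\lambda_\theta)$ points, of total weight $O(\lambda_\theta\theta h)$. By (1), the reservoirs and the $d$ added fixed sources together produce $O(\eta k)$ points of total weight $O(\eta)$. The number of points in all is at most
$$(1+\eta)(1-\zeta)|J|+O(\eta k)\le|J|,$$
because $\eta k\le\zeta^2|J|$. Place them in $J$ by a uniformly random injection, and set the other entries on $J$ to zero. Property 2 follows.

The source for type $v$ produces between $(1-2\zeta)n_v$ and $n_v$ points. Hence the array is within $O(\zeta)$ of a relabeling of $p^\pm$. Also $S_j^\pm=1-\zeta\pm O(\eta)$. This proves property 1.

**Moments.** Let source $z$ have rate $\Lambda_z$, and let $m_{z,\kappa}$ be the $\kappa$th moment of its point distribution. Define
$$M_\kappa=\sum_z\Lambda_zm_{z,\kappa}.$$
Expand the sum in property 3 according to the sources $z_1,\dots,z_r$ of its points. Suppose source $z$ appears $r_z$ times in this list and has count $N_z$. By Lemma 4 and independence, the contribution of the list is
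$$\prod_z\mathbb E[N_z(N_z-1)\cdots(N_z-r_z+1)]\ \prod_lm_{z_l,\kappa_l}.$$
By Lemma 3, the first product equals $\prod_z\Lambda_z^{r_z}$. Summing over the lists proves property 3.

For $2\le|\kappa|\le L$, the measures $\xi_u$ cancel the contribution of the fixed sources to $M_\kappa$. What remains comes from the measures $\lambda_\theta g_\theta$, which do not depend on the sign. For $|\kappa|=1$, the $\xi_u$ contribute zero, and the fixed sources were balanced above. So $M_\kappa^+=M_\kappa^-$ for $|\kappa|\le L$.

Finally, a variable with law $g_\theta$ is stochastically dominated by $\theta(1+E)$, where $E$ is a standard exponential variable. Its $s$th moment is therefore at most $e\,s!\,\theta^s$. Using (1) for the reservoirs and $\sum\lambda yh=O(1)$ for the fixed sources, we get
$$M_\kappa=O\big(s!\,(Th)^{s-1}\big),\qquad s=|\kappa|.$$
Since $Th\le24RL/k\le24Rc/D$, decreasing $c$ gives property 4. □

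## 7 Step 3: The Total Blindness Theorem

It remains to turn the arrays into distributions without disturbing their moments.

**Theorem 7** (Total Blindness). *Let $\pi$ be symmetric and $(\epsilon,\delta)$-weakly-continuous. Suppose there are $k$-twins with $\pi(p^-)<a$ and $\pi(p^+)>b$. For the problem of distinguishing $\pi<a+\epsilon$ from $\pi>b-\epsilon$, the following hold for every positive integer $m$.*

1. *If $m\le ck$, no $m$-sample tester has advantage greater than $dm\exp(-ck/m)$.*
2. *If $m\le c\sqrt k$, no $m$-sample tester beats guessing.*
3. *If $m\le c\sqrt k$ and $N\ge Cn$, the query problem has threshold degree greater than $2m$. No classical or quantum algorithm making $m$ queries beats guessing.*

*Proof.* Let $c_1$ be the constant $c$ of Theorem 6. Apply that theorem with $D=dm$, $L=\lfloor c_1k/D\rfloor$, and any large $N$. For small $c$ we have $L\ge\max(1,ck/m)$.

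Put $Z^\pm=\mathbb E\prod_j(S_j^\pm)^m$. Reweight the law of $X^\pm$ by the density $\prod_j(S_j^\pm)^m/Z^\pm$, and give the tester the input $(X_j^\pm/S_j^\pm)_{j\le d}$. Normalizing moves the array by at most $\delta/2$. Thus the input is always within $\delta$ of a relabeling of $p^\pm$, and it satisfies the corresponding side of the promise.

The probability of a sample sequence $(i_{j,l})_{j\le d,\,l\le m}$ is
$$\frac1{Z^\pm}\,\mathbb E\prod_{j,l}X_j^\pm(i_{j,l}),\tag{2}$$
where the expectation is under the original law. Call a sequence *bad* if some element of $J$ occurs in it more than $L$ times. For any other sequence, properties 2–4 show that the expectation in (2) is the same for both signs. The two sample laws therefore coincide when conditioned on not being bad.

Fix a set $I$ of $s>L$ sample positions, and let $\kappa$ record how many belong to each distribution. Sum the expectation in (2) over the sequences in which $I$ is exactly the set of occurrences of some element of $J$. We group these sequences by their values outside $J$ and by their pattern of equalities inside $J$. Property 3 then shows that the sum is
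$$M_\kappa^\pm\ \mathbb E\prod_j(S_j^\pm)^{m-\kappa_j}\le2^sM_\kappa^\pm Z^\pm.$$
Hence, for either sign,
$$\Pr[\text{bad}]\le\sum_{s>L}\binom Ds2^s\,s!\,(20D)^{1-s}\le2D\sum_{s>L}10^{1-s}\le De^{-L}.$$
The total variation distance is at most the larger of the two probabilities of being bad, which proves part 1. If $m\le c\sqrt k$, then $L\ge D$ and no sequence is bad. This proves part 2.

For part 3, apply Theorem 6 with $D=L=2m$, so that $X^+$ $D$-matches $X^-$. This time add $1-S_j^\pm$ to $X_j^\pm(1)$ for each $j$. The operation is affine, so the resulting inputs $q^\pm$ still $D$-match. They satisfy the promise, and their entries are multiples of $1/N$.

Independently for each $j$, choose $f_j$ uniformly among the functions with preimage sizes $Nq_j^\pm(i)$. Consider a consistent conjunction of at most $D$ distinct conditions $f_j(x)=i$. Let $r_{j,i}$ of them involve $j$ and $i$, and put $r_j=\sum_ir_{j,i}$. Given $q^\pm$, the conjunction has probability
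$$\prod_j\frac{\prod_i(Nq_j^\pm(i))_{r_{j,i}}}{(N)_{r_j}},$$
where $(x)_r$ is the falling factorial. This is a polynomial of degree at most $D$ in $q^\pm$.

So every polynomial of degree at most $2m$ in the indicators has the same expectation for both signs. It cannot be positive on all yes-instances and negative on all no-instances. The acceptance probability of an $m$-query classical or quantum algorithm is a polynomial of degree at most $2m$ [1], which completes the proof. □

**Corollary 1.** *Fix $d$ and $\delta$, and let $k$ be sufficiently large. Let $\pi$ be symmetric and $(\epsilon,\delta)$-weakly-continuous. For $0<\gamma\le k^{-1/2}$, put $m^*=\sqrt k+k/\log(1/\gamma)$.*

*If there are $k$-twins with $\pi(p^-)<a$ and $\pi(p^+)>b$, then distinguishing $\pi<a+\epsilon$ from $\pi>b-\epsilon$ with advantage $\gamma$ requires $cm^*$ samples. Otherwise, $Cm^*$ samples suffice to distinguish $\pi<a-\epsilon$ from $\pi>b+\epsilon$ with advantage $\gamma$.*

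*Proof.* For the lower bound we may assume $m\le ck$ and $dm\le k$. Since $k\le\gamma^{-2}$, part 1 of Theorem 7 gives $ck/m\le3\log(1/\gamma)$. Part 2 gives $m>c\sqrt k$. The upper bound is Theorem 4. We need $k$ to be large only to ensure $Cm^*\le k$. □

**The Statistical Distance Bounds.**

*Proof of Theorems 1 and 3.* Both distances are symmetric and $(\delta,\delta)$-weakly-continuous for every $\delta$.

For the lower bounds, compare two uniform distributions on $[n]$ with two uniform distributions on disjoint halves. For distance from uniform, compare the uniform distribution with one that is uniform on a sufficiently small constant fraction of $[n]$. In each case the inputs are $k$-twins with $k=\Omega(n)$, and their distances are $0$ and a value exceeding $\beta$ by a constant. Apply Theorem 7 and Corollary 1 with a small constant $\delta$.

For the upper bounds, take $\delta=(\beta-\alpha)/3$ and $k=2n/\delta$. Any $k$-twins are within $\delta$ of each other, so none have $\pi(p^-)<\alpha+\delta$ and $\pi(p^+)>\beta-\delta$. Apply Theorem 4 and Corollary 1. A sample can be simulated by one query, so the query and degree upper bounds follow. □

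**The Entropy Bounds.**

*Proof of Theorem 2.* We use the standard inequality $|H(p)-H(q)|\le\delta\log(n/\delta)$ for $|p-q|\le\delta\le\frac12$ [6].

For the first statement, take a sufficiently small constant $\epsilon$. Entropy is then $(\epsilon,\delta)$-weakly-continuous with $\delta=\Theta(1/\log n)$, so $C$ and $1/c$ are polylogarithmic in $n$. The uniform distributions on $n$ and on $\lfloor e^{-t-1}n\rfloor$ elements are $\Omega(n)$-twins. Theorem 7 gives the lower bounds, as in the proof of Corollary 1.

For $k=2n/\delta$, the entropies of any $k$-twins differ by at most $\epsilon$. Theorem 4 therefore gives the upper bound when $Cm^*\le k$. Otherwise $m^*=\tilde\Omega(n)$, and we can afford to learn the distribution to within $\delta$.

For the second statement, $H/\log n$ is $(\epsilon,\epsilon/2)$-weakly-continuous for any small fixed $\epsilon$ and large $n$. Let $k=\lceil n^\vartheta\rceil$ with $0<\vartheta<1$.

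If $\vartheta<\alpha/\beta$, choose $\beta<\beta'<1$ with $\vartheta\beta'<\alpha$. Put mass $1-\beta'$ on one element, and spread the rest uniformly over either $k$ or $n-1$ others. These are $k$-twins whose normalized entropies tend to $\vartheta\beta'$ and $\beta'$. Theorem 7 gives a lower bound of $\Omega(n^{\vartheta/2})$.

If $\vartheta>\alpha/\beta$, consider any $k$-twins $p,q$, with mass $\ell$ on their light set. That set contributes at least $\ell\log k$ to $H(p)$ and at most $\ell\log n+1$ to $H(q)$. Hence $H(q)\le H(p)/\vartheta+1$. For small $\epsilon$, Theorem 4 applies with $a=\alpha+\epsilon$ and $b=\beta-\epsilon$, and $O(n^{\vartheta/2})$ samples beat guessing. □

# APPENDIX

## Appendix to Section 3

*Proof of Lemma 1.* Put $n_\phi(p)=\sum_i\phi(p(i))$. Consider the matrix with $(i,i')$ entry
$$\sum_\phi\frac{\phi(p(i))\,\phi(q(i'))}{\max\{n_\phi(p),n_\phi(q)\}},$$
omitting terms with zero denominator. Its row and column sums are at most one. By integrality of the bipartite matching polytope, it is the expectation of a random partial matching. Matched entries lie in the support of a common bump, so they differ by $O(\eta|p(i)|)$.

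Let $t_\phi$ be the norm of any point in the support of $\phi$. Then $d\,w_\phi(p)=(1\pm O(\eta))t_\phi n_\phi(p)$, and likewise for $q$. The expected total weight of the unmatched $i$ with $|p(i)|\ge\tau$ is at most
$$\sum_{\phi:\,n_\phi(p)>n_\phi(q)}d\,w_\phi(p)\left(1-\frac{n_\phi(q)}{n_\phi(p)}\right)=O(|w(p)-w(q)|+\eta)=O(\eta).$$
The same holds for $q$. Fix a matching for which both weights are $O(\eta)$. Relabel $q$ so that the matching is the identity on a set $I$.

On $I$, replace both inputs by their coordinatewise minimum. Outside $I$, delete every entry of weight at least $\tau$. Each input loses weight $O(\eta)$.

For each $j$, the two remaining masses outside $I$ differ by $O(\eta)$. Scale the larger part down to make them equal. The $j$th components now have the same total $1-O(\eta)\ge\frac12$, and we divide both by it.

The resulting inputs agree on $I$, and their entries outside $I$ have weight less than $2\tau=1/k$. Each has moved by $O(\eta)\le\delta$. □

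*Proof of Lemma 2.* Draw $i$ from $\frac1d\sum_jp_j$, and write $v=p(i)$. Then $w_\phi(p)=\mathbb E\phi(v)$. It suffices to estimate $\phi(v)$ from fresh samples, with conditional mean in $[0,1]$ and bias at most $\nu$.

**Case 1: $x_s\ge1/(4r)$.** Let $\hat v$ be the empirical frequency vector of $i$ in $M$ samples from each distribution, and set $Z=\phi(\hat v)$. Then $|Z|+|1-Z|=1$ and $\mathbb E|\hat v-v|\le\sqrt{d|v|/M}$.

If $|v|\le4x_s$, the Lipschitz bound gives bias $O(1/(\eta\sqrt{Mx_s}))$. If $|v|>4x_s$, then $\phi(v)=0$, and $Z\ne0$ requires $|\hat v-v|\ge|v|/2$. Markov's inequality gives the same bound. So $M=O((\eta\nu)^{-2}/x_s)$ suffices, and
$$1/x_s\le2\sqrt{r/x_s}=O(2^{-s/2}\sqrt{kr}).$$

**Case 2: $x_s<1/(4r)$.** Change variables by
$$y_j=1-(1-v_j)^r=\sin^2\vartheta_j.$$
On the support of $\phi$ we have $v_j\le2x_s<1/(2r)$, and therefore
$$\left|\frac{dv_j}{d\vartheta_j}\right|\le\frac{2\sqrt{y_j}}{r(1-v_j)^{r-1}}\le4\sqrt{v_j/r}.$$
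As a function of $\vartheta$, the bump is thus $O(1/(\eta\sqrt{rx_s}))$-Lipschitz. It is also even and periodic in each coordinate.

Jackson's kernel of degree at most $D$ is an even, nonnegative trigonometric polynomial with integral one and first absolute moment $O(1/D)$ [7]. Convolve with it in each variable $2\vartheta_j$. Since $\cos2\vartheta_j=1-2y_j$, this gives a polynomial $P:[0,1]^d\to[0,1]$ with $|P(y)-\phi(v)|\le\nu$, of degree
$$D=O\big((\eta\nu)^{-1}(rx_s)^{-1/2}\big)=O\big((\eta\nu)^{-1}2^{-s/2}\sqrt{k/r}\big)$$
in each variable.

A univariate polynomial of degree $D$ that is bounded by one on $[0,1]$ has coefficients of size $e^{O(D)}$, as its Chebyshev expansion shows. Applying this to one variable at a time, the absolute values of the coefficients of $P$ sum to $e^{O(D)}$.

Draw $D$ batches of $r$ samples from each $p_j$. To obtain $Z$, replace each power $y_j^l$ in $P$ by the indicator that the first $l$ batches from $p_j$ all contain $i$. Then $\mathbb E[Z\mid i]=P(y)$ and $|Z|+|1-Z|\le e^{O(D)}$. This uses $O(rD)$ samples. □

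## Appendix to Section 4

*Proof of Theorem 5.* **Upper bound.** Let $D=\lceil(40k)^{1/3}\rceil$, so that $40k\le D^3\le87k$. Define the Fejér polynomial, of degree $D-1$, by
$$P(x)=\left(\frac{\sin D\vartheta}{D\sin\vartheta}\right)^2,\qquad Dx=\sin^2\vartheta.$$
On $[0,1/D]$ it satisfies $0\le P(x)\le\min\{1,1/(D^3x)\}$. Markov's bound on the derivative of a polynomial [7] gives $P(x)\ge1-2D^3x$ there.

Let $Q(x)=P(x)\prod_h(1-x/h)$, where $h$ runs over the entries of $q^+$ and $q^-$ that exceed $1/D$. There are fewer than $2D$ such entries, and $Q$ vanishes at each. On $[0,1/D]$ we have $0\le Q\le P$ and $Q(x)\ge1-4D^3x$.

The entries of $q^+$ below $1/(4k)$ have total mass at most $0.1$. Hence $\sum_iq^+(i)Q(q^+(i))\le0.2$. The entries of $q^-$ above $2/(10^4k)$ have total mass at most $0.2$. Hence $\sum_iq^-(i)Q(q^-(i))\ge0.8\cdot0.9$. Since $xQ(x)$ has degree at most $3D$, one of the first $3D$ power sums differs.

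**Lower bound.** We use the classical solution of Markov's moment problem [9]. For any measurable $f:[0,B]\to[0,1]$, there is a union $E$ of at most $L$ intervals such that $\int_Ex^s\,dx=\int_0^Bx^sf(x)\,dx$ for $0\le s<L$.

Using Lemma 5(b), put
$$\xi=2k\,\mu_{1/2}-10^4k\,\mu_{10^{-4}}.$$
Its moments of orders $1,\dots,L$ are the differences between the power sums of $kp^+$ and $kp^-$. It has at most $L+1$ atoms, all in $[1,B]$ with $B=3RL^2$, and $\sum_tt|\xi(t)|=O(k/R)$.

Let $F(x)=\xi((x,\infty))$, so that the $s$th moment of $\xi$ is $\int_0^Bsx^{s-1}F(x)\,dx$. Apply Markov's theorem to the fractional part of $F$. Then $\lfloor F\rfloor+1_E$ is, almost everywhere, the tail function of an integer-valued signed measure $\xi'$ on $(0,B]$ with the same moments of orders $1,\dots,L$.

Taking the floor enlarges each jump by at most one, and $1_E$ has at most $2L$ jumps. So $\xi'$ has $O(k/R+L)$ atoms, counted with multiplicity, and their positions sum to $O(k/R+RL^3)$.

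Append the negative atoms to $kp^+$ and the positive atoms to $kp^-$, as new entries. The first $L$ power sums now agree. In particular the totals agree, so normalizing preserves the equalities. Take $R$ to be a large constant and $L$ a small multiple of $k^{1/3}$. The new entries then fit in $[n]$, and each distribution moves by at most $0.1$. □

## Appendix to Section 5

*Proof of Lemma 3.* Let $Y\sim\mathrm{Poi}(\lambda)$, and consider the nodes $\lceil\lambda\rceil+i$ for $0\le i\le D$. For large $A_0$, they lie in the required interval. Each has probability at least $c_2\lambda^{-1/2}2^{-D}$ for an absolute $c_2>0$. This follows from Stirling's formula at the first node, since successive probabilities have ratio at least $\frac12$.

Let $\ell_i$ be the Lagrange basis polynomials for these nodes. Remove the probability at each $t$ with $|t-\lambda|>\eta\lambda$, and add $\ell_i(t)$ times that probability to node $i$. This preserves the expectation of every polynomial of degree at most $D$, including the constant $1$. We must check that no probability becomes negative.

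For every removed $t$ we have $|t-\lambda|\ge2D$, and so
$$|\ell_i(t)|\le\frac{(2|t-\lambda|)^D}{i!\,(D-i)!}\le\frac{(4|t-\lambda|)^D}{D!}\le(16/\eta)^De^{\eta|t-\lambda|/4}.$$
The Poisson moment generating function, together with $e^x-1-x\le0.6x^2$ for $|x|\le\frac14$, gives
$$\mathbb E\big[e^{\eta|Y-\lambda|/4};\,|Y-\lambda|>\eta\lambda\big]\le e^{-\eta^2\lambda/4}\,\mathbb Ee^{\eta|Y-\lambda|/2}\le2e^{-\eta^2\lambda/10}.$$
It therefore suffices that
$$\eta^2\lambda/10\ge D\log(32/\eta)+\log(2\sqrt\lambda/c_2).$$
This holds for large $A_0$, because $\eta^2\lambda$ is at least both $A_0D/\eta$ and $A_0^{2/3}\lambda^{1/3}$. □

*Proof of Lemma 4.* Write $t_l=\theta z_l+u_l$ with $0\le u_l<\theta$, and condition on all the $u_l$. The $z_l$ remain independent, and $\Pr[z_l=j]$ is within a factor $9$ of $(1-1/e)e^{-j}$. It follows that $\mathbb E2^{|z|}\le22^D$. It also follows that each $y\in\mathbb Z_{\ge0}^D$ with $|y|\le D$ has probability at least $40^{-D}$.

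For a polynomial $Q$ of total degree at most $D$, Newton's formula reads
$$Q(z)=\sum_{|\kappa|\le D}\ \prod_l\binom{z_l}{\kappa_l}\ \Delta^\kappa Q(0),$$
where $\Delta$ denotes forward differences. Expanding the differences gives $Q(z)=\sum_{|y|\le D}b_y(z)Q(y)$. The coefficients do not depend on $Q$, and they satisfy
$$\sum_y|b_y(z)|\le\sum_{s\le D}\binom{|z|}s2^s\le4^D(3/2)^{|z|}.$$

Remove the probability at each $z$ with $|z|>30D$, and add $b_y(z)$ times that probability to each $y$ with $|y|\le D$. This preserves all moments of degree at most $D$. The change at any $y$ is at most
$$4^D\,\mathbb E\big[(3/2)^{|z|};\,|z|>30D\big]\le\big(4\cdot22\cdot(3/4)^{30}\big)^D<40^{-D}.$$
So the result is a probability distribution supported on $|z|\le30D$, and under it $\sum_l(\theta z_l+u_l)\le31D\theta$.

For fixed $u$, a polynomial in $t$ is a polynomial in $z$ of no greater degree. Averaging over $u$ completes the proof. □

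## Appendix to Section 6

*Proof of Lemma 5.* For $\rho\in[R,2R]$, take the nodes $x_j=1+\lfloor\rho j^2\rfloor$ for $0\le j\le L$, with Lagrange basis polynomials $\ell_j$. Let $\mu_{y,\rho}$ give mass
$$\frac y{x_j}\big(\ell_j(y)-\ell_j(0)\big)$$
to $x_j$. Interpolating $x^{s-1}$ shows that its first moment is zero, and that its $s$th moment is $y^s$ for $2\le s\le L$.

For $x\in[0,1]$ and $j\ge1$,
$$|\ell_j(x)|\le\frac1{\lfloor\rho j^2\rfloor}\prod_{\substack{1\le i\le L\\ i\ne j}}\frac{\rho i^2+1}{\rho|i^2-j^2|-1}.$$
Since $\rho\ge2$ and $|i^2-j^2|\ge(i-j)^2$, dropping the terms $\pm1$ changes the product by at most an absolute constant factor. The remaining product is
$$\prod_{\substack{1\le i\le L\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2\,(L!)^2}{(L-j)!\,(L+j)!}=2\prod_{i=1}^j\left(1-\frac j{L+i}\right)\le2e^{-j^2/(2L)}.$$
Thus
$$|\ell_j(x)|=O\left(\frac{e^{-j^2/(2L)}}{Rj^2}\right).\tag{3}$$
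Because $\sum_j\ell_j=1$, we also have $|\ell_0(y)-\ell_0(0)|=O(1/R)$. Any fixed $\rho$ now gives (b).

For (a), average $\mu_{y,\rho}$ over uniform $\rho\in[R,2R]$. The mass at $t=1$ is $O(y/R)$ in absolute value. For $t\ge2$, the event $x_j=t$ has probability at most $1/(Rj^2)$, and it is possible only if $Rj^2\le t\le3Rj^2$. There are at most $\sqrt{t/R}$ such indices $j$. By (3), each contributes $O(y\,t^{-3}e^{-t/(6RL)})$ to $|\mu_y(t)|$. Summing these contributions proves (a). □
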